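# Deciding and Certifying Counterfactual Identifiability under Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotonicity identifies counterfactual quantities, such as complier effects, that a causal graph alone leaves undetermined, but the complexity of recognizing when it does so has been unknown. We prove that, for variables with known finite ranges, deciding identifiability from a graph, monotonicity constraints and a collection of experiments is complete for the exact counting class $\mathsf{C_=P}$. Hardness holds for binary variables and seven hypothetical worlds, with or without monotonicity, so neither identifiability nor its failure has short certificates unless the polynomial hierarchy collapses. Two dichotomies determine which patterns of hidden confounding are responsible.

## 1 Introduction

Counterfactual probabilities underlie the analysis of explanation, fairness and individual harm in machine learning. Before such a probability can be learned it must be identifiable, that is, determined by the available distributions and the causal assumptions. When the assumptions consist of a graph, efficient algorithms are known for interventional queries (Tian and Pearl, 2002; Shpitser and Pearl, 2008), for arbitrary collections of experiments (Lee et al., 2019; Kivva et al., 2022), and for counterfactuals (Shpitser and Pearl, 2008; Correa et al., 2021). These algorithms also justify their answers, by a formula in case of success and by a small obstruction, such as a hedge, in case of failure.

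Analysts usually know more than the graph. They know the ranges of their variables, and they often assume that some mechanisms are monotone. Both kinds of knowledge change what is identifiable. For a binary treatment, the effect on the treated follows from one experiment and the observational distribution, whereas for three treatments it need not (Pearl, 2009). Monotonicity identifies complier effects (Imbens and Angrist, 1994) and probabilities of causation (Tian and Pearl, 2000), and it is a common assumption in principal stratification (Frangakis and Rubin, 2002). The graphical algorithms take neither ranges nor monotonicity as input, so their failure is inconclusive in these settings.

One alternative is to enumerate all response functions and optimize over their distribution (Balke and Pearl, 1994; Duarte et al., 2024). This gives bounds for a particular dataset, and the optimization is NP-hard (Zaffalon et al., 2024). Combined with quantifier elimination it also decides identifiability, but the number of unknowns can be doubly exponential in the number of parents.

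The closest work is that of Maiti et al. (2025), who formulated the general identification problem for graphs with monotonicity constraints. Their algorithm, M-ID, recovers the classical results. Hashimoto et al. (2026) give further bounds and identification results for joint probabilities of potential outcomes. To our knowledge, neither an efficient complete procedure nor the complexity of the general problem has been established. Hardness has been studied in neighboring settings: non-identifiability is NP-hard under context-specific independence (Tikka et al., 2019), and the hardness of detecting impossible counterfactual events is treated under Markov equivalence in arXiv:2612.36892.

**Contributions** We determine the complexity of the general problem. It is governed by exact cancellation among exponentially many terms.

1. We reduce identifiability of any conditional counterfactual query to a factorization of its indicator functions (Section 3).
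2. We prove that deciding identifiability is $\mathsf{C_=P}$-complete. This rules out a complete polynomial-time algorithm, even with access to a SAT solver, and any analogue of the hedge criterion, unless the polynomial hierarchy collapses (Section 4).
3. We classify all hereditary families of confounding patterns at bounded in-degree. For unconditional queries, each family is either $\mathsf{coNP}$-complete or $\mathsf{C_=P}$-complete (Section 5).

Section 6 gives examples. The Appendix contains all proofs (Section A.1) and the two subroutines they use (Section A.2).

## 2 Background and related work

**Notation** Let $G$ be an acyclic directed mixed graph on a set $V$ of $n$ variables. Variable $v$ has parents $\mathrm{pa}(v)$ and range $\mathcal X_v=\{0,\dots,k_v-1\}$, with $k_v\ge2$. Write $\mathcal X_S=\prod_{v\in S}\mathcal X_v$. A nonempty set is *connected* if the bidirected edges inside it connect it. The *districts* of a set are its maximal connected subsets. Two sets are *separated* if they are disjoint and no bidirected edge joins them.

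A *mechanism* for $v$ is a map $f_v:\mathcal X_{\mathrm{pa}(v)}\to\mathcal X_v$. A tuple $f=(f_v)_{v\in V}$ determines the value of every variable under every intervention. A model makes $f$ random.

**Assumption 1** (Structural causal model). There are independent latent variables, each feeding one vertex or a bidirected clique, such that $f_v$ is a function of those feeding $v$.

It follows that the mechanisms of pairwise separated sets are mutually independent. All results remain true if each latent variable may feed at most two vertices.

**Monotonicity** Each vertex carries a partial order $\preceq_v$ on $\mathcal X_{\mathrm{pa}(v)}$. Let $F_v$ be the set of mechanisms with $f_v(x)\le f_v(x')$ whenever $x\preceq_v x'$, and let $F=\prod_vF_v$.

**Assumption 2** (Monotonicity). $f\in F$ almost surely.

The trivial order imposes no constraint. Declaring some incoming edges increasing or decreasing gives a coordinatewise order, in which the remaining parents are held fixed. A total order corresponds to the condition of Imbens and Angrist (1994) for several instruments, with known directions (Mogstad et al., 2021).

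**Assumption 3** (Positivity). The observational distribution has full support on $\mathcal X_V$.

Throughout, a *model* satisfies Assumptions 1–3.

**Data and queries** For $S\subseteq V$ and $x\in\mathcal X_V$, define the *cell*
$$c_{S,x}(f)=\prod_{v\in S}\mathbf 1\{f_v(x_{\mathrm{pa}(v)})=x_v\}.$$
Its mean is the probability that $S$ takes the value $x_S$ when all other variables are set according to $x$. Given a family $\mathcal Z$ of subsets of $V$, the *data* are the numbers $\mathbb E\,c_{V\setminus Z,x}$ for all $Z\in\mathcal Z$ and all $x$. The choice $Z=\emptyset$ gives the observational distribution.

A *query* is $\mathbb P(\gamma\mid\delta)$, where $\gamma$ and $\delta$ are conjunctions of statements "$v$ takes the value $j$ under the intervention $z$". The distinct interventions that occur are its *worlds*. The query is *unconditional* if $\delta$ is empty. It equals $\mathbb Eg/\mathbb Eh$, where $g$ and $h$ are the indicators of $\gamma\wedge\delta$ and $\delta$ on $F$. Such a ratio is *identifiable* if any two models with the same data and with $\mathbb Eh>0$ give it the same value.

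An instance of the *identification problem* consists of:

- the graph and the numbers $k_v$, in unary;
- each order $\preceq_v$, given by edge signs or by a table;
- the family $\mathcal Z$, given as a list or declared to contain all subsets;
- a query.

**Counting classes** A language is in $\mathsf{C_=P}$ if some nondeterministic polynomial-time machine has equally many accepting and rejecting paths exactly on its members (Wagner, 1986; Fenner et al., 1994). Deciding whether two Boolean circuits have equally many satisfying assignments is complete for this class, and $\mathsf{coNP}\subseteq\mathsf{C_=P}\subseteq\mathsf{PSPACE}$. We also use the theorem of Toda (1991) that the polynomial hierarchy $\mathsf{PH}$ is contained in $\mathsf P^{\#\mathsf P}$. All reductions are polynomial-time many-one reductions.

## 3 Nonparametric identification

Call a set *accessible* if it can be obtained from some $V\setminus Z$, $Z\in\mathcal Z$, by repeating two operations: deleting a vertex that has no child in the current set, and passing to a district of the current set. These are the operations of Tian and Pearl (2002). Define a space of real functions on $F$ by
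$$\mathcal L=\operatorname{span}\{c_{S_1,x^1}\cdots c_{S_q,x^q}:\ q\ge0,\ S_1,\dots,S_q\text{ accessible and pairwise separated}\}.$$

**Theorem 1.** *Let $g,h:F\to\mathbb R$, with $h\ge0$ and $h\not\equiv0$. Then $\mathbb Eg/\mathbb Eh$ is identifiable if and only if there are separated sets $A,B$, possibly empty, a function $r$ of $f_A$, and functions $g_0,h_0\in\mathcal L$ of $f_B$, such that*
$$g=r\,g_0,\qquad h=r\,h_0. \tag{1}$$
*In that case the ratio equals $\mathbb Eg_0/\mathbb Eh_0$. In particular, $\mathbb Eg$ is identifiable if and only if $g\in\mathcal L$.*

Monotonicity enters only through the domain $F$ on which these identities must hold. Conditioning helps only by cancelling a common independent factor.

Linear criteria of this kind are familiar in instrumental variable models, where the data are linear in the distribution of response types (Heckman and Pinto, 2018). In a general graph, the independences among mechanisms make the problem nonlinear. Our proof handles them by combining the connected-set parameters of Drton and Richardson (2008), the head–tail parameters of Evans and Richardson (2019), and a perturbation argument in the manner of Evans (2018).

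## 4 Exact complexity of identification

The set $F$ can be doubly exponentially large, so (1) should not be checked by enumeration. We express it as the vanishing of a polynomial whose terms can be generated one at a time.

**Theorem 2.** *The identification problem is in $\mathsf{C_=P}$. In particular, it can be decided in polynomial space.*

Our main result is the matching lower bound.

**Theorem 3.** *The identification problem is $\mathsf{C_=P}$-complete. It remains so when all variables are binary, each has at most two parents, the bidirected edges form one path, the query has seven worlds, and the conditioning event is possible. This holds in each of the following cases:*

*(i) no monotonicity is assumed;*

*(ii) every edge is increasing;*

*(iii) every order is total and the query is unconditional.*

*The answer on the constructed instances is the same for every $\mathcal Z$ that contains $\emptyset$.*

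Case (i) is compatible with the classical completeness results, whose counterexamples are free to choose the ranges. Once the ranges are fixed, a counterfactual event can specify a mechanism completely, and so it can program a circuit into the model. In our reduction, identifiability then depends on whether one coefficient of that circuit vanishes.

**Corollary 1.** *If the identification problem belongs to $\mathsf{PH}$, then $\mathsf{PH}$ collapses. If non-identifiable instances have polynomial-size certificates that can be checked in polynomial time, then $\mathsf{PH}=\Sigma_2^{\mathsf p}$. If identifiable instances have such certificates, then $\mathsf{NP}=\mathsf{coNP}$.*

The second statement applies to any efficiently checkable graphical obstruction. The third applies to any sound and complete calculus with polynomial-size, efficiently checkable derivations.

## 5 Complexity under restricted confounding

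Let $\mathcal B$ be a nonempty class of undirected graphs, closed under isomorphism, deleting vertices and adding isolated vertices. Fix $d\ge4$. We consider instances whose bidirected graph is promised to lie in $\mathcal B$ and in which every variable has at most $d$ parents.

**Theorem 4.** *The complexity of these instances is given by Table 1. Moreover, $\mathsf{coNP}$-hardness holds with no bidirected edges, binary variables, increasing edges, and an unconditional query about a possible event in three worlds.*

*Table 1: Complexity by confounding pattern.*

| Experiments | Condition on $\mathcal B$ | Unconditional queries | Conditional queries |
|---|---|---|---|
| Listed in the input | Connected members have bounded size | $\mathsf{coNP}$-complete | $\mathsf{coNP}$-hard, in $\Sigma_2^{\mathsf p}$ |
| Listed in the input | Otherwise | $\mathsf{C_=P}$-complete | $\mathsf{C_=P}$-complete |
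| All available | Some path is not in $\mathcal B$ | $\mathsf{coNP}$-complete | $\mathsf{coNP}$-hard, in $\Sigma_2^{\mathsf p}$ |
| All available | Otherwise | $\mathsf{C_=P}$-complete | $\mathsf{C_=P}$-complete |

The two boundaries differ. Suppose, for instance, that every district is a clique, as happens when each district has a single confounder. The problem is then $\mathsf{C_=P}$-complete for listed experiments, but it lies in the polynomial hierarchy when all experiments are available.

## 6 Examples

**Principal strata** Consider binary variables with $X\to M\to Y$ and $M\leftrightarrow Y$, where $X\to M$ is increasing, and observational data. The complier indicator is $h=f_M(1)-f_M(0)$. The function $g=h\,f_Y(1)$ is a difference of two cells of $\{M,Y\}$. Both lie in $\mathcal L$, which recovers the identification of the treated outcome among compliers.

Now let $M$ indicate survival, and replace $M\to Y$ by $X\to Y$. The always-survivor indicator is $h=f_M(0)\in\mathcal L$. However, $g=f_M(0)f_Y(1)$ reads two values of $X$ within one connected set, and Lemma 2 gives $g\notin\mathcal L$. The treated outcome among always-survivors is therefore not identifiable.

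**Cancellation** Let $X$ be the parent of $Y$ and $Y'$, and let
$$Y\leftrightarrow R_1\leftrightarrow\cdots\leftrightarrow R_m\leftrightarrow Y', \tag{2}$$
with all variables binary and $m\ge2$. Consider the event that $Y=1$ under $X=0$, that $Y'=1$ under $X=1$, and that some two consecutive $R_i$ both equal one.

By Section A.1.3, its probability is identifiable exactly when $I_m=\sum_y(-1)^{|y|}$ vanishes. Here the sum runs over binary strings of length $m$ without consecutive ones, and $|y|$ counts the ones. Since $I_0=1$, $I_1=0$ and $I_m=I_{m-1}-I_{m-2}$, the probability is identifiable if and only if $m\equiv1\pmod3$.

## 7 Discussions

**Remaining cases** The general problem is settled by Theorem 3, but two restrictions of it are not classified exactly. For unconditional queries with edge signs only, we prove $\mathsf{coNP}$-hardness and membership in $\mathsf{C_=P}$. For conditional queries in the first and third rows of Table 1, a gap remains between $\mathsf{coNP}$ and $\Sigma_2^{\mathsf p}$. Structural zeros, such as one-sided noncompliance, violate Assumption 3 and are not covered.

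**Practical considerations** The lower bounds concern worst-case instances and exact identification. They do not diminish the value of sound procedures such as M-ID, but they show that an efficient procedure must sometimes be inconclusive. When districts and in-degrees are small, the proof of Theorem 4 reduces unconditional queries to a single satisfiability test.

## A Appendix

### A.1 Proof of theoretical results

#### A.1.1 Proof of Theorem 1

We first construct a basis for the functions of one mechanism. Fix $v$ and write
$$e_{x,j}=\mathbf 1\{f_v(x)=j\},\qquad z_{x,j}=\mathbf 1\{f_v(x)\ge j\}.$$
A function of $f_v$ is *affine* if it lies in the span of $1$ and the $e_{x,j}$.

Order the pairs $(x,j)$ with $1\le j<k_v$ by declaring $(x,j)\sqsubseteq(x',j')$ when $x\preceq_vx'$ and $j\ge j'$. In that case $z_{x,j}\le z_{x',j'}$ on $F_v$. A product of such indicators therefore equals $z_\alpha=\prod_{(x,j)\in\alpha}z_{x,j}$, where $\alpha$ is the antichain of its minimal indices.

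**Lemma 1.** *Let $\Lambda_v=\{e_{x,j}:j\ge1\}\cup\{z_\alpha:\alpha\text{ an antichain},\ |\alpha|\ge2\}$. Then $\{1\}\cup\Lambda_v$ is a basis of $\mathbb R^{F_v}$.*

*Proof.* The map $f_v\mapsto\{(x,j):1\le j\le f_v(x)\}$ is a bijection from $F_v$ onto the up-sets of $\sqsubseteq$. Up-sets correspond to antichains through their minimal elements. We have $z_\alpha(f_v)=1$ exactly when the up-set of $f_v$ contains the up-set generated by $\alpha$. The matrix $(z_\alpha(f_v))$ is thus unitriangular in any ordering that refines inclusion, and the $z_\alpha$, including $z_\emptyset=1$, form a basis. The relations $z_{x,j}=\sum_{i\ge j}e_{x,i}$ give an invertible change of the elements with $|\alpha|=1$. ∎

A *label* $\lambda$ consists of a set $\operatorname{supp}\lambda\subseteq V$ and an element $\lambda_v\in\Lambda_v$ for each $v$ in that set. By Lemma 1, the products $m_\lambda=\prod_{v\in\operatorname{supp}\lambda}\lambda_v$ form a basis of $\mathbb R^F$. A label is *connected* if its support is. Its *components* are its restrictions to the districts of its support. Its *rank* counts $2$ for each factor of the form $e_{x,1}$ and $1$ for each other factor, so the rank is at most $2n$.

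A connected label with support $S$ is *accessible* if $S$ is accessible and there is $x\in\mathcal X_V$ such that

- $x_v\neq0$ for every $v\in S$ without a child in $S$, and
- $\lambda_v=e_{x_{\mathrm{pa}(v)},\,\max(x_v,1)}$ for every $v\in S$.

The label determines $x$ on all parents of members of $S$, through the inputs of its factors. It determines $x$ on the remaining members of $S$ through their values. We may therefore define
$$b_\lambda=(-1)^{|\{v\in S:\,x_v=0\}|}\,c_{S,x}.$$
For any other connected label, put $b_\lambda=m_\lambda$. For a general label, let $b_\lambda$ be the product over its components, and call the label accessible if all its components are.

**Lemma 2.** *The difference $b_\lambda-m_\lambda$ is a signed sum of functions $m_\kappa$ of smaller rank with $\operatorname{supp}\kappa\subseteq\operatorname{supp}\lambda$. For each $W\subseteq V$, the $b_\lambda$ with support in $W$ form a basis of the functions of $f_W$. The $b_\lambda$ with $\lambda$ accessible form a basis of $\mathcal L$.*

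*Proof.* The function $b_\lambda$ arises from $m_\lambda$ by replacing some factors $e_{x,1}$ with
$$-e_{x,0}=e_{x,1}+\sum_{j\ge2}e_{x,j}-1. \tag{3}$$
Every term on the right other than the first lowers the rank. This proves the first claim, and the second follows by triangularity.

Each accessible $b_\lambda$ lies in $\mathcal L$ by definition. For the converse, note that a product of functions $b_\lambda$ with separated supports is again of this form, and is accessible if the factors are. It thus suffices to write $c_{S,x}$, for accessible $S$, as a combination of accessible $b_\lambda$ supported in $S$.

We use induction on $|S|$, the empty set being trivial. If $S$ is disconnected, then $c_{S,x}$ is the product of the cells of its districts, which are smaller accessible sets. If $S$ is connected, we use a second induction on the number of $v\in S$ that have $x_v=0$ and no child in $S$. If there are none, then $c_{S,x}=\pm b_\lambda$ for an accessible $\lambda$. If $v$ is one of them, then
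$$c_{S,x}=c_{S\setminus\{v\},x}-\sum_{j\ge1}c_{S,x[v\leftarrow j]},$$
where $x[v\leftarrow j]$ replaces $x_v$ by $j$. The set $S\setminus\{v\}$ is accessible, so the induction hypotheses cover every term. ∎

Introduce an indeterminate $t_\lambda$ for each connected label. Let $\Phi$ be the injective linear map that sends $b_\lambda$ to the product of the indeterminates of its components. For a model, put $\theta_\lambda=\mathbb E\,b_\lambda$ for connected $\lambda$. The definition of $b_\lambda$ and Assumption 1 give, for every $g$,
$$g(f)=(\Phi g)\big((b_\lambda(f))_\lambda\big),\qquad \mathbb Eg=(\Phi g)(\theta). \tag{4}$$
Split $t=(a,u)$ into its accessible and inaccessible coordinates, and split $\theta=(\theta_a,\theta_u)$ accordingly. By Lemma 2, $g\in\mathcal L$ if and only if $\Phi g\in\mathbb R[a]$.

**Lemma 3.** *Two models have the same data if and only if they have the same $\theta_a$. The values of $\theta$ attained by models with full support on $F$ contain a nonempty open box.*

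*Proof.* Each $c_{V\setminus Z,x}$ lies in $\mathcal L$, so $\theta_a$ determines the data by (4).

Conversely, we show that the data determine $Q_S(x)=\mathbb E\,c_{S,x}$ for every accessible $S$. These numbers are positive, because $c_{S,x}\ge c_{V,x}$. Deleting a childless vertex $v$ corresponds to summing $Q_S$ over $x_v$. For a district $C$ of $S$, order $S$ topologically as $v_1,v_2,\dots$ and let $S_i=\{v_1,\dots,v_i\}$. Each $Q_{S_i}$ is obtained from $Q_S$ by deletions. Independence gives $Q_{S_i}=Q_{S_i\cap C}\,Q_{S_i\setminus C}$, and hence
$$Q_C=\prod_{i:\,v_i\in C}Q_{S_i}/Q_{S_{i-1}}.$$
This proves the first claim.

For the second, Lemma 1 provides functions $d_{v,\ell}$ on $F_v$, for $\ell\in\Lambda_v$, with
$$\sum_{f_v}d_{v,\ell}(f_v)=0,\qquad \sum_{f_v}d_{v,\ell}(f_v)\,\ell'(f_v)=\mathbf 1\{\ell=\ell'\}\quad(\ell'\in\Lambda_v).$$
For each connected label $\kappa$, fix a bidirected spanning tree of its support and put a uniform random sign on each tree edge. All signs are independent, also across labels. Let $\sigma_{\kappa,v}$ be the product of the signs on the edges of this tree at $v$.

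Given the signs, draw the mechanisms independently, with $f_v$ having mass function
$$\frac1{|F_v|}+\sum_{\kappa:\,v\in\operatorname{supp}\kappa}s_{\kappa,v}\,\sigma_{\kappa,v}\,d_{v,\kappa_v},\qquad s_{\kappa,v}\in(-\varepsilon,\varepsilon).$$
For small $\varepsilon$, this law has full support on $F$ and satisfies Assumptions 1 and 2. It satisfies Assumption 3 because constant mechanisms are monotone.

Let $\bar\ell$ denote the uniform average of $\ell$. For any label $\lambda$,
$$\mathbb E\,m_\lambda=\mathbb E\prod_{v\in\operatorname{supp}\lambda}\Big(\bar\lambda_v+\sum_{\kappa:\,\kappa_v=\lambda_v}s_{\kappa,v}\sigma_{\kappa,v}\Big).$$
Expand the product. If a term selects $\kappa$ at a nonempty proper subset of $\operatorname{supp}\kappa$, then some tree edge leaves that subset. Its sign occurs exactly once, so the term has mean zero. If the term selects $\kappa$ on its whole support, then $\kappa$ is a restriction of $\lambda$ and contributes $\tau_\kappa=\prod_vs_{\kappa,v}$.

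Together with Lemma 2, this shows that for connected $\lambda$,
$$\theta_\lambda=\tau_\lambda+\text{a polynomial in the }\tau_\kappa\text{ of smaller rank}.$$
The map $\tau\mapsto\theta$ is therefore a homeomorphism of Euclidean space. Since $\tau$ ranges over an open box, its image contains an open box. ∎

*Proof of Theorem 1.* Let $N=\Phi g$ and $D=\Phi h\ne0$. With a second copy $u'$ of $u$, define
$$\Delta(a,u,u')=N(a,u)D(a,u')-N(a,u')D(a,u). \tag{5}$$
We prove that identifiability, the identity $\Delta=0$, and (1) are equivalent.

Suppose the ratio is identifiable. On the box of Lemma 3 we have $D>0$, and $N/D$ depends only on $a$. Thus $\Delta$ vanishes on an open set, so $\Delta=0$.

Suppose $\Delta=0$. If $g=0$, take $A=V$, $B=\emptyset$, $r=h$, $g_0=0$ and $h_0=1$. Otherwise, substitute for $u'$ a point at which $D(\cdot,u')$ is not the zero polynomial. This gives $N/D=N_0/D_0$ for some nonzero coprime $N_0,D_0\in\mathbb R[a]$. They remain coprime in $\mathbb R[a,u]$, since their divisors cannot involve $u$. Unique factorization yields a polynomial $\Gamma$ with
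$$N=\Gamma N_0,\qquad D=\Gamma D_0.$$

Let $\omega$ be a single vertex or the pair of ends of a bidirected edge. Let $\deg_\omega$ be the total degree in those indeterminates whose support meets $\omega$. A polynomial lies in the image of $\Phi$ exactly when $\deg_\omega\le1$ for every $\omega$, because this says that the factors of each monomial have pairwise separated supports.

Degrees add under multiplication, so $\Gamma$, $N_0$ and $D_0$ lie in the image of $\Phi$. Call their preimages $r$, $g_0$ and $h_0$. Then $g_0,h_0\in\mathcal L$. Let $A$ be the union of the supports of the indeterminates in $\Gamma$, and let $B$ be the corresponding union for $N_0$ and $D_0$. If some $\omega$ met both $A$ and $B$, then $\deg_\omega N$ or $\deg_\omega D$ would be at least two. Hence $A$ and $B$ are separated, and the first identity in (4) gives (1).

Finally, suppose (1) holds. Independence gives $\mathbb Eg=\mathbb Er\,\mathbb Eg_0$ and $\mathbb Eh=\mathbb Er\,\mathbb Eh_0$. Whenever $\mathbb Eh>0$, the ratio equals $\mathbb Eg_0/\mathbb Eh_0$, which the data determine by Lemma 3.

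When $h=1$, the identity $\Delta=0$ says that $N\in\mathbb R[a]$, that is, $g\in\mathcal L$. ∎

#### A.1.2 Proof of Theorem 2

By the preceding proof, a query is identifiable exactly when $\Delta=0$. This also holds when $\delta$ is impossible, since then $\Delta=0$ and identifiability is vacuous.

Consider a nondeterministic polynomial-time procedure in which each path outputs either nothing or a monomial with a sign $\pm1$. Say that it *generates* the sum of its outputs. Section A.2.2 gives procedures that generate $N$ and $D$.

To generate $\Delta$, choose one of the two products in (5) and run both procedures. Rename $u$ as $u'$ in the appropriate output, and multiply the two outputs, with an extra minus sign for the second product.

Now run this procedure twice. If both runs output the same monomial, accept when their signs agree and reject when they differ. In every other case, branch into one accepting and one rejecting path. The number of accepting paths minus the number of rejecting paths is the sum of the squared coefficients of $\Delta$. It is zero exactly when $\Delta=0$. ∎

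#### A.1.3 Proof of Theorem 3

For a function $\psi$ on $\{0,1\}^m$, let
$$\operatorname{alt}(\psi)=\sum_y(-1)^{|y|}\psi(y).$$
This is $(-1)^m$ times the coefficient of $y_1\cdots y_m$ in the multilinear expansion of $\psi$. For monotone Boolean $\psi$ it is, up to sign, a reduced Euler characteristic, whose computation is known to be hard (Roune and Sáenz-de-Cabezón, 2013). We need hardness of testing it for zero, which we prove directly.

**Lemma 4.** *Given a circuit $\psi$ of two-input AND and OR gates, it is $\mathsf{C_=P}$-hard to decide whether $\operatorname{alt}(\psi)=0$.*

*Proof.* Let $\phi_1,\phi_2$ be Boolean circuits on $p\ge1$ inputs, with $\#\phi_1$ and $\#\phi_2$ satisfying assignments. Pushing negations to the inputs gives monotone circuits with $\phi_j^+(y,1-y)=\phi_j(y)$. Put
$$\beta=\bigvee_{i}(y_i\wedge y_i'),\qquad \psi_j=\beta\vee\Big(\phi_j^+(y,y')\wedge\bigwedge_i(y_i\vee y_i')\Big).$$
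The difference $\psi_j-\beta$ is the indicator of the set where $y'=1-y$ and $\phi_j(y)=1$. Each point of this set has exactly $p$ ones. Moreover, $\operatorname{alt}(\beta)=-\operatorname{alt}(1-\beta)=-(1-2)^p$. Hence
$$\operatorname{alt}(\psi_j)=(-1)^p(\#\phi_j-1).$$

With four new inputs, define
$$\psi=(w_1\wedge w_2)\vee(w_1\wedge w_3\wedge w_4\wedge\psi_1)\vee\big(w_2\wedge(w_3\vee w_4)\wedge\psi_2\big).$$
When $(w_1,w_2)$ is $(0,0)$ or $(1,1)$, the function is constant in the other inputs and contributes zero. Since $\operatorname{alt}(w_3\wedge w_4)=1$ and $\operatorname{alt}(w_3\vee w_4)=-1$, the other two cases give
$$\operatorname{alt}(\psi)=-\operatorname{alt}(\psi_1)+\operatorname{alt}(\psi_2)=(-1)^p(\#\phi_2-\#\phi_1).$$
This vanishes exactly when the two counts agree. ∎

*Proof of Theorem 3.* Membership is Theorem 2. For hardness, take a circuit $\psi$ with $m$ inputs as in Lemma 4.

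**The graph.** Begin with $X\to Y$, $X\to Y'$ and the path (2). The variables $R_i$ are the inputs of the circuit. For each gate, add a gate vertex whose parents are two new *wire* vertices. Each wire has one parent, namely the input or gate that feeds it in the circuit. Let $H$ be the set of gates and wires. No bidirected edge meets $H$.

In case (iii), use the orders $0\prec1$ and $00\prec01\prec10\prec11$. In all three cases, the intended mechanisms (AND, OR and the identity) are admissible.

**The query.** The event $\delta$ uses six worlds.

- For each $(i,j)\in\{0,1\}^2$, set the first wire of every gate to $i$ and the second to $j$. Require each gate to take its intended value.
- For each $i\in\{0,1\}$, set all inputs and gates to $i$. Require every wire to equal $i$.

The indicator $h$ of $\delta$ is thus the indicator that every vertex of $H$ has its intended mechanism. In particular, $h\not\equiv0$.

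In the first of these worlds also set $X=0$, and in the second set $X=1$. The event $\gamma$ requires $Y=1$ in the first world and $Y'=1$ in the second. It also requires the output gate to equal one in a seventh world, which has no intervention. The indicator of $\gamma\wedge\delta$ is
$$g=h\,g_0,\qquad g_0=f_Y(0)\,f_{Y'}(1)\,\psi(f_{R_1},\dots,f_{R_m}).$$

**Reduction to $g_0$.** The set $H$ is separated from the path, so $\Phi g=D\cdot\Phi g_0$, where $D=\Phi h\neq0$. Therefore
$$\Delta=D(a,u)\,D(a,u')\,\{\Phi g_0(a,u)-\Phi g_0(a,u')\},$$
and $\mathbb P(\gamma\mid\delta)$ is identifiable if and only if $g_0\in\mathcal L$.

In case (iii), we use the query $\mathbb P(\gamma\wedge\delta)$ instead. The indicators of the intended mechanisms are now $f_v(11)-f_v(10)$ for AND, $f_v(01)-f_v(00)$ for OR, and $f_v(1)-f_v(0)$ for a wire. Each vertex of $H$ is a district of $V$, and so is accessible. Hence $D$ is a nonzero element of $\mathbb R[a]$, and $g\in\mathcal L$ if and only if $g_0\in\mathcal L$.

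**The top coefficient.** Expand $\psi$ multilinearly. This writes $g_0$ as a combination of the functions
$$g_I=f_Y(0)\,f_{Y'}(1)\prod_{i\in I}f_{R_i},\qquad I\subseteq\{1,\dots,m\}.$$
The path is a district of $V$ and contains no directed edge. Since $\emptyset\in\mathcal Z$, all its subsets are accessible.

If $I$ is a proper subset, no district of $\{Y,Y'\}\cup\{R_i:i\in I\}$ contains both $Y$ and $Y'$. The factors in each district then form a cell, so $g_I\in\mathcal L$.

If $I=\{1,\dots,m\}$, then $g_I=m_\lambda$ for a connected label that reads $X$ as both $0$ and $1$. This label is inaccessible for every $\mathcal Z$. Hence $g_I=b_\lambda\notin\mathcal L$ by Lemma 2.

Thus $g_0\in\mathcal L$ if and only if $\operatorname{alt}(\psi)=0$. ∎

*Proof of Corollary 1.* A nondeterministic machine can guess the answer to each $\#\mathsf P$ query and verify it with a $\mathsf{C_=P}$ oracle. Toda's theorem therefore gives $\mathsf{PH}\subseteq\mathsf{NP}^{\mathsf{C_=P}}$. If the identification problem or its complement lies in $\Sigma_k^{\mathsf p}$, Theorem 3 then gives $\mathsf{PH}=\Sigma_{k+1}^{\mathsf p}$. This proves the first statement, and $k=1$ gives the second. The third follows from $\mathsf{coNP}\subseteq\mathsf{C_=P}$. ∎

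#### A.1.4 Proof of Theorem 4

A *$T$-slice* of $g$ is the function of $f_T$ obtained by fixing $f_{V\setminus T}$. Let $\mathcal L_T$ be the span of the accessible $b_\lambda$ supported in $T$. By Lemma 2, this is the set of members of $\mathcal L$ that depend only on $f_T$. All $T$-slices of $g$ lie in $\mathcal L_T$ exactly when $g\in\mathcal L_T\otimes\mathbb R^{F_{V\setminus T}}$.

**Lemma 5.** *(a) $g\in\mathcal L$ if and only if its $T$-slices lie in $\mathcal L_T$ for every district $T$ of $V$.*

*(b) If all experiments are available, the same holds with $T$ ranging over the induced paths of the bidirected graph, including single vertices.*

*Proof.* By Lemma 2, $\mathcal L$ is the tensor product of the spaces $\mathcal L_T$ over the districts of $V$. A tensor product of subspaces is the intersection of the spaces obtained by constraining one factor at a time. This proves (a).

In (b), every set is accessible. A slice of a product of cells on separated sets is zero or another such product, which proves necessity.

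For sufficiency, suppose the slices of $g$ satisfy the condition. After subtracting a member of $\mathcal L$, we may assume that only inaccessible $b_\lambda$ occur in $g$. Suppose $g\neq0$, and let $W$ be an inclusion-maximal support among these labels.

Let $\pi_W$ be the projection that keeps the functions $m_\kappa$ with support exactly $W$. Its range is $\mathcal E_W=\bigotimes_{v\in W}\operatorname{span}\Lambda_v$. By triangularity, the vectors $\pi_Wb_\lambda$ with $\operatorname{supp}\lambda=W$ form a basis of $\mathcal E_W$. The accessible ones span $K_W=\pi_W\mathcal L_W$. By maximality of $W$, the vector $\pi_Wg$ is a nonzero combination of the inaccessible ones, so
$$\pi_Wg\notin K_W. \tag{6}$$

We next describe $K_W$. The span of $\Lambda_v$ is the direct sum of the spaces $\mathcal E_{v,x}=\operatorname{span}\{e_{x,j}:j\ge1\}$ and the space $\mathcal E_{v,*}=\operatorname{span}\{z_\alpha:|\alpha|\ge2\}$. This splits $\mathcal E_W$ into *blocks* $\bigotimes_v\mathcal E_{v,\xi_v}$. Each $\pi_Wb_\lambda$ with support $W$ lies in one block, so $K_W$ is the sum of its intersections with the blocks.

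By the definition of accessible labels, such an intersection is zero unless both of the following hold:

1. No $\xi_v$ equals $*$.
2. Any two vertices in the same district of $W$ assign the same value to each common parent.

When they hold, the intersection is a tensor product of subspaces. If $v$ has a child in its own district of $W$, and that child's input assigns the value $j$ to $v$, then the factor at $v$ is the line through $\pi_{\{v\}}e_{\xi_v,j}$. Otherwise the factor is all of $\mathcal E_{v,\xi_v}$. This description is valid for every set in place of $W$.

For each induced path $T\subseteq W$, the hypothesis gives $\pi_Wg\in K_T\otimes\mathcal E_{W\setminus T}$. The same then holds for every block component of $\pi_Wg$. Fix a nonzero block component $y$.

Taking $T$ to be a single vertex gives condition 1. Next, take $T$ to be a shortest bidirected path within $W$ between two vertices of one district. Such a path is induced, so this gives condition 2. When one of the two vertices is a parent of the other, it also confines $y$ to the required line in the factor at that parent. Intersecting these constraints gives $y\in K_W$.

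Hence $\pi_Wg\in K_W$, contradicting (6). ∎

*Proof of Theorem 4.* We prove the upper bounds first and then the two lower bounds.

**Upper bounds.** Membership in $\mathsf{C_=P}$ is Theorem 2. In the first and third rows of Table 1, the sets $T$ in Lemma 5 have bounded size. For the third row, this uses that $\mathcal B$ is closed under deleting vertices. Since in-degrees are bounded, each $f\in F$ has a polynomial-size description, and $g(f)$ can be evaluated in polynomial time.

For each $v$, list its inputs so that larger ones under $\preceq_v$ come first. Starting from the zero mechanism, raise the value at the first input to $k_v-1$ in unit steps, then do the same at the second input, and so on. Every mechanism in this sequence is monotone, and each step switches on exactly one $z_{x,j}$. An affine function is therefore determined by its values on this sequence, and those values are arbitrary.

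Consequently, each $T$-slice $q$ has a unique interpolant $\tilde q$ that is affine in each mechanism and agrees with $q$ on the product of these sequences. It can be computed in polynomial time. Members of $\mathcal L_T$ are affine in each mechanism, so $q\in\mathcal L_T$ if and only if $q=\tilde q$ and $\tilde q\in\mathcal L_T$. The latter condition is a linear system of polynomial size, because the accessible labels supported in $T$ can be listed in polynomial time (Section A.2.1).

To certify $g\notin\mathcal L$, give $T$ and $f\in F$. The verifier forms the slice $q$ at $f_{V\setminus T}$ and checks that $\tilde q\notin\mathcal L_T$ or $q(f_T)\neq\tilde q(f_T)$. Thus unconditional identifiability is in $\mathsf{coNP}$. This test applies to any Boolean function on $F$ that can be evaluated in polynomial time.

For a conditional query with $h\not\equiv0$, guess separated sets $A,B$ and a point $f^\circ$ with $h(f^\circ)=1$. Put
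$$r=h(f_A,f^\circ_{V\setminus A}),\qquad g_0=g(f_B,f^\circ_{V\setminus B}),\qquad h_0=h(f_B,f^\circ_{V\setminus B}).$$
If any factorization (1) exists for $A$ and $B$, then these functions are rescalings of its factors and also satisfy (1). Checking (1) and $g_0,h_0\in\mathcal L$ is a $\mathsf{coNP}$ condition, and so is the alternative $h\equiv0$. The conditional problem is therefore in $\Sigma_2^{\mathsf p}$.

**Hardness for $\mathsf{coNP}$.** Given a 3-CNF formula, build a graph with binary variables, increasing edges and no bidirected edges. Let $\mathcal Z$ be any family containing $\emptyset$. There are three roots $X_1,X_2,X_3$, and the three worlds set them to
$$(0,0,1),\qquad(0,1,1),\qquad(1,1,0).$$
Call a variable *early* if its values in these worlds are $(0,1,1)$, and *late* if they are $(0,0,1)$.

Add a vertex $M_\ell$ for each literal $\ell$ and one further vertex $M_*$, all with parents $X_1,X_2$. Their values are nondecreasing across the three worlds. The remaining vertices and the event $\gamma$ are as follows.

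- For each variable $p$, a vertex with parents $M_p,M_{\neg p}$ is required to be late.
- For each clause, a vertex whose parents are $M_*$ and the vertices of the clause's literals is required to be early.
- A vertex $Y$ with parents $M_*,X_3$ is required to equal one in the second and third worlds.

A vertex that is not intervened on can change between two worlds only if a parent does. The first two requirements thus force one of $M_p,M_{\neg p}$ to be late, and one parent of each clause vertex to be early. Conversely, when such parents exist, mechanisms that copy them meet the requirements. The event is always possible: make $M_*$ early, make every $M_\ell$ late, and take $f_Y\equiv1$. Let $g$ be its indicator.

Suppose the formula is satisfiable. Make the true literals early, make the false literals and $M_*$ late, and use copying mechanisms. The resulting $\{Y\}$-slice of $g$ is $f_Y(0,1)f_Y(1,0)$. This is $z_\alpha$ for a two-element antichain, so it is not affine by Lemma 1. Hence $g\notin\mathcal L$.

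Suppose the formula is unsatisfiable. On $\gamma$, the vertex $M_*$ must be early, since otherwise the early literals would be consistent and would satisfy every clause. The two relevant inputs of $Y$ are then $(1,1)$ and $(1,0)$, which are comparable.

Write $g$ as a sum over the nondecreasing value patterns of the $M$ vertices in which $M_*$ is early. Each term is a product, over the non-root vertices, of indicators that prescribe $f_v$ on a chain of inputs. For a binary monotone mechanism, such an indicator has one of the forms $0$, $f_v(x)$, $1-f_v(x)$ or $f_v(x')-f_v(x)$. All single vertices are accessible and pairwise separated, so $g\in\mathcal L$.

Thus $\mathbb P(\gamma)$ is identifiable exactly when the formula is unsatisfiable. Every class $\mathcal B$ contains the edgeless graphs, so this bound applies to all rows of Table 1.

**Hardness for $\mathsf{C_=P}$.** Theorem 3(iii) gives the fourth row. For the second row, recall that every sufficiently large connected graph contains a large induced path, star or clique (Diestel, 2017, Proposition 9.4.1). Hence $\mathcal B$ contains all paths, all stars or all cliques.

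Modify the construction of Theorem 3(iii) as follows. Remove $X,Y,Y'$ and the statements about them. Add a common parent $R_0$ of $R=\{R_1,\dots,R_m\}$. Let the bidirected edges form a path, star or clique from $\mathcal B$ on $R\cup\{R_0\}$, arranged so that $R$ is connected. Set $R_0=0$ in the seventh world, and take
$$\mathcal Z=\{\emptyset,\{R_0,R_1\},\dots,\{R_0,R_m\}\}.$$
As before, the query is identifiable if and only if $\psi(f_{R_1}(0),\dots,f_{R_m}(0))\in\mathcal L$.

A connected subset of $R$ that omits $R_i$ lies in a district of $V\setminus\{R_0,R_i\}$. That district contains no directed edge, so the subset is accessible.

The set $R$ itself is not accessible. A derivation of it would have to start from $V$. No operation that retains $R$ can remove $R_0$, because $R_0$ has a child in $R$ and $R\cup\{R_0\}$ is connected.

Therefore every monomial of $\psi$ except the top one gives a member of $\mathcal L$, and the top one does not. The query is identifiable exactly when $\operatorname{alt}(\psi)=0$, and Lemma 4 completes the proof. ∎

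### A.2 Technical details

#### A.2.1 Testing accessibility

If all experiments are available, every set is accessible. Otherwise, the following standard procedure tests a connected set $S$ in polynomial time.

For each listed $Z$ disjoint from $S$, start with $T=V\setminus Z$. Repeatedly delete a vertex of $T\setminus S$ that has no child in $T$, or replace $T$ by its district containing $S$, until neither step changes $T$. Accept if some run ends at $S$.

An accepting run is a derivation of $S$. Suppose a run ends at $T^*\neq S$. Then $T^*$ is connected, and each vertex of $T^*\setminus S$ has a child in $T^*$. Any operation on a superset of $T^*$ that retains $S$ must therefore retain $T^*$. Hence $S$ cannot be derived from $V\setminus Z$.

The remaining conditions for a label to be accessible only compare its inputs and values. Accessibility of labels is thus also decidable in polynomial time.

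#### A.2.2 Expansion algorithm

The following nondeterministic algorithm generates $\Phi g$ when $g$ is the indicator of a conjunction. Signs are multiplied along each path. We use $z_{x,0}=1$ and $z_{x,k_v}=0$, and a path that selects a zero term outputs nothing.

**Algorithm 1** Generate $\Phi g$.

1. For each world $i$, guess $x^i\in\mathcal X_V$. Stop without output unless every $x^i$ agrees with the intervention and the statements of its world.
2. Form the product of the factors $e_{x^i_{\mathrm{pa}(v)},\,x^i_v}$, over all worlds $i$ and all $v$ not set in world $i$.
3. Replace each factor $e_{x,j}$ by one of the two terms of $z_{x,j}-z_{x,j+1}$.
4. At each vertex, keep one copy of each $\sqsubseteq$-minimal nonconstant factor and drop the others. If a single factor $z_{x,j}$ remains, replace it by one term of $\sum_{l\ge j}e_{x,l}$. The result is $\pm m_\lambda$ for a label $\lambda$.
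5. Either output $\Phi b_\lambda$ with the current sign, or replace $m_\lambda$ by one term of $m_\lambda-b_\lambda$ and repeat this step.

Each $f$ has exactly one solution in each world, so the products in step 2 sum to $g$. Steps 3 and 4 preserve this sum as a function on $F$. Step 5 applies the identity $m_\lambda=b_\lambda+(m_\lambda-b_\lambda)$.

A term of $m_\lambda-b_\lambda$ is selected by choosing one term of (3) at each affected vertex, excluding the choice of all first terms, and changing the sign. This takes polynomial time by Section A.2.1. The rank decreases at each repetition by Lemma 2, so there are at most $2n$ repetitions. Every path therefore has polynomial length, and the outputs sum to $\Phi g$.
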